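\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\aaa}{\boldsymbol{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Test}{\mathsf{Test}}

\begin{document}
\title{Energy Limits of Boosting Classifiers\\ with Adaptive Noisy Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A boosting classifier takes a weighted vote of $T$ base classifiers. When the votes are sent antipodally over Gaussian channels of noise variance $\sigma^2$, Kim, Cassuto, and Varshney protect them by allocating power in advance. We determine how far this can be improved if the voter requests transmissions adaptively and energy is measured in expectation. Let $e^{-L}$ be the allowed probability of changing the noise-free decision. For independent fair votes, the least energy that suffices for every tie-free coefficient vector is asymptotic to
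$\frac{\sigma^2}{2}\big(T\log L+\sqrt{T/(2\pi)}\,L\log T\big)$
as $T$ (odd) and $L$ grow at arbitrary rates, and bagging needs this much. In the same model, for large $T$ and a per-classifier signal-to-noise ratio between a constant and $\frac15\log T$, the optimal mismatch probability of bagging is $\exp(-\Theta(e^{2\SNR}))$. Every static allocation has mismatch at least $\frac12Q(\sqrt{\SNR})$. The adaptive results follow from two bounds in terms of the decision margin that need no assumption on the data: an algorithm for arbitrary coefficients, and a lower bound for bagging that applies to every adaptive allocation.
\end{abstract}

\section{Introduction}

Boosting combines base classifiers $f_1,\ldots,f_T$, with values in $\{+1,-1\}$, into the decision
\begin{equation}
\operatorname{sign}\Big(\sum_{t=1}^T\alpha_tf_t(\mathbf{x})\Big).
\end{equation}
AdaBoost learns the coefficients $\alpha_t$ from data~\cite{FS}, whereas bagging makes them equal~\cite{Breiman}. If the votes reach the voter through noisy channels, the decision may differ from the noise-free one. The probability of this event is the \emph{mismatch probability} $P_m$. It bounds the increase in classification error.

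Kim, Cassuto, and Varshney~\cite{KCV} reduce $P_m$ by giving more power to votes with larger coefficients. They minimize one of three proxies for $P_m$ and report gains of $3.5$ and $4.2$~dB over uniform power. Their optimized proxy decays approximately as $e^{-\SNR/2}$, where $\SNR$ is the mean signal-to-noise ratio per base classifier. Its prefactor is largest for equal coefficients, which leads them to suggest that boosting is more robust than bagging. Later work develops the allocation problem further~\cite{KSCV} and re-optimizes the voter's coefficients~\cite{BenHur}. To our knowledge, the allocation in this line of work is always fixed before the test input arrives.

In this paper, we let the voter decide which vote to hear next, and at what power, from what it has heard so far. A static allocation pays on every input to protect the few inputs whose vote is close. An adaptive allocation pays for a close vote only when one occurs. We find the size of this saving, including the leading constants. Write $L=\log(1/\epsilon)$ for a target mismatch $\epsilon$, and measure energy in units of $\sigma^2/2$.
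\begin{itemize}
\item For any coefficients, an input of margin $\gamma$ can be decided with expected energy $(1+o(1))\Psi$, where
\begin{equation}\label{eq:psi}
\Psi=T\log\Big(1+\frac{L}{T\gamma^2}\Big)+\frac{1+\gamma}{\gamma}\,L .
\end{equation}
The algorithm does not know $\gamma$. For bagging, no allocation that meets the target on every input does better. These statements assume that $L$, $\gamma T$, and $\Psi/T$ tend to infinity (Corollary~\ref{cor:margin}).
\item For independent fair votes, the optimal average energy of the worst coefficient vector is asymptotic to $T\log L+\sqrt{T/(2\pi)}\,L\log T$ as $T,L\to\infty$, and bagging attains this value (Theorem~\ref{thm:avg}). So the suggestion of~\cite{KCV} that bagging is the least favorable case is correct, to leading order, in this model.
\item For bagging with fair votes, every static allocation needs energy $(4-o(1))TL$ as $L\to\infty$, whatever proxy and decision rule are used (Proposition~\ref{prop:static}). Adaptivity therefore turns an exponential decay of $P_m$ into a doubly exponential one, for $\SNR$ up to $\frac15\log T$ (Corollary~\ref{cor:double}).
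\end{itemize}
The lower bound rests on a reconstruction lemma. A voter that reliably decides a majority won by $m$ votes must have learned all but $O(m+m^2/L)$ of the individual votes.

Our problem is related to \emph{noisy decision trees}. Feige et al.~\cite{FRPU} showed that majority needs $\Theta(T\log(T/\epsilon))$ noisy readings in the worst case. Wang et al.~\cite{WGZW} and Gu et al.~\cite{GLX} study the leading constant. Those results concern the hardest inputs, of margin $1/T$, and we claim nothing new there. Our subject is the cost at larger margins, with unequal coefficients, and on average. Evans and Pippenger~\cite{EP} gave average-case lower bounds in terms of the Fourier spectrum. Averaging a margin-dependent cost for majority also appears in quantum query complexity~\cite{AdW}.

Our algorithm uses known tools from \emph{sequential testing}~\cite{Wald,Chernoff}. Random walks with asymmetric, growing thresholds are used for counting in~\cite{GLX}. Making a tentative decision and then confirming it follows~\cite{YI}. Input-dependent evaluation of boosted classifiers is familiar in the noise-free setting~\cite{VJ,SM}.

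Our model is distinct from \emph{coding with feedback}, where doubly exponential decay is classical~\cite{SK}. There the transmitter adapts its signal to both its message and the channel output. Here a base classifier only repeats its vote, and no scheme can read a single vote with error below $e^{-O(\SNR)}$. The gain comes from the structure of the weighted vote.

Section~\ref{sec:model} gives the model and the static lower bound. Section~\ref{sec:margin} bounds the energy in terms of the margin. Section~\ref{sec:avg} treats independent votes, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Adaptive Noisy AdaBoost Model}\label{sec:model}

\subsection{Votes and Margins}
Let $\alpha_t>0$ and $\sum_t\alpha_t=1$. An input $\mathbf{x}$ produces the vote vector $\vv\in\{\pm1\}^T$ with $v_t=f_t(\mathbf{x})$. Put
\[
g(\vv)=\sum_t\alpha_tv_t,\qquad f(\vv)=\operatorname{sign}g(\vv),\qquad \gamma=\gamma(\vv)=|g(\vv)|.
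\]
We assume that there are no ties, i.e., $\gamma(\vv)>0$ for all $\vv$. \emph{Bagging} means $\alpha_t=1/T$ with $T$ odd. The votes are \emph{fair} if $\vv$ is uniform on $\{\pm1\}^T$. Logarithms are natural, $\log_+x=\max\{0,\log x\}$, and $Q$ is the standard Gaussian tail. Constants in $O(\cdot)$ are absolute unless subscripted.

\subsection{Adaptive Allocation}
\begin{definition}[Adaptive Allocation]
At each step the voter uses its past observations and private randomness to do one of two things. It either stops and outputs $\widehat f\in\{\pm1\}$, or it chooses an index $t$ and an amplitude $r\ge0$ and observes $rv_t+z$, with fresh noise $z\sim\mathcal N(0,\sigma^2)$. Such a request costs $2r^2/\sigma^2$. The voter stops almost surely. Its expected total cost on $\vv$ is $\cE(\vv)$.
\end{definition}

For random votes, $P_m=\Pr(\widehat f\ne f(\vv))$, and $\SNR=\E[\cE(\vv)]/(2T)$ is the mean transmit energy per base classifier divided by $\sigma^2$.

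\begin{remark}[Scope]
The budget is on expected energy, which is the relevant quantity for a long stream of test inputs. The voter's requests are noiseless and free, and their number is not limited.
\end{remark}

\subsection{Static Allocation}
An allocation is \emph{static} if it requests each vote once, with amplitudes $r_t$ fixed in advance. This includes the allocations of~\cite{KCV}.

\begin{proposition}[Static Lower Bound]\label{prop:static}
For bagging with fair votes, every static allocation and every decision rule satisfy $P_m\ge\frac12Q(\sqrt{\SNR})$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:static}.
\end{IEEEproof}

\section{Energy Bounds in Terms of the Margin}\label{sec:margin}

\subsection{Upper Bound for Arbitrary Coefficients}
We measure the importance of a vote relative to a trial margin $\theta$.

\begin{definition}[Relative Importance]
For $\theta>0$, let $u_t(\theta)=\min\{1,2\alpha_t/\theta\}$ and $U(\theta)=\sum_tu_t(\theta)$. For a vote vector of margin $\gamma$, let
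\[
U_\vv=U(\gamma),\qquad F_\vv=\sum_{t:\,v_t=f(\vv)}u_t(\gamma).
\]
\end{definition}

Note that $1\le U_\vv\le\min\{T,2/\gamma\}$ and $F_\vv\le\min\{U_\vv,(1+\gamma)/\gamma\}$.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $\eta>0$ there is a constant $c_\eta$ with the following property. For all $T$, $\aaa$, and $\epsilon=e^{-L}$ with $L\ge1$, some adaptive allocation has mismatch at most $\epsilon$ on every $\vv$ and satisfies, for every $\vv$,
\begin{equation}\label{eq:upper}
\cE(\vv)\le\Big(1+\frac1{2L}\Big)T\log\Big(1+\frac{LU_\vv^2}{T}\Big)+L(F_\vv+\eta U_\vv)+c_\eta(T+U_\vv\log T).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The allocation is Algorithm~\ref{alg}, which we describe next. It is analyzed in Appendix~\ref{app:upper}.
\end{IEEEproof}

\emph{Reading a vote.} All requests use the same small amplitude $r$. For each $t$, the voter keeps the partial sums of the log-likelihood ratios $2r(rv_t+z)/\sigma^2$, each clipped to $[-1,1]$. To \emph{read vote $t$ with thresholds $(-a,b)$} is to return $\widehat v_t=+1$ if this walk first leaves $(-a,b)$ upward, and $\widehat v_t=-1$ otherwise. Old samples are reused, and the walk is extended only when necessary.

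\emph{Testing a decision.} Fix $\eta\le1/10$ and $\kappa=\eta^{-5}$. The procedure $\Test(y,\theta,\Lambda)$ checks the decision $y\in\{\pm1\}$ at trial margin $\theta$ and confidence $\Lambda\ge1$. With $u_t=u_t(\theta)$, put
\begin{equation}\label{eq:thresholds}
a_t=\log\big(\kappa(1+\Lambda Tu_t^2)\big)+2u_t\log T,\qquad b_t=a_t+(1+5\eta)\Lambda u_t .
\end{equation}
Read each vote with thresholds $(-a_t,b_t)$ if $y=+1$, and $(-b_t,a_t)$ if $y=-1$. The error probabilities $p_t=\Pr(\widehat v_t=1\mid v_t=-1)$ and $q_t=\Pr(\widehat v_t=-1\mid v_t=1)$ are determined by the thresholds. Call $t$ \emph{heavy} if $u_t=1$ and \emph{light} otherwise, and set
\[
\widetilde v_t=\widehat v_t\quad(t\text{ heavy}),\qquad
\widetilde v_t=\frac{\widehat v_t-p_t+q_t}{1-p_t-q_t}\quad(t\text{ light}).
\]
The test accepts if $y\sum_t\alpha_t\widetilde v_t\ge(1-\eta)\theta$.

\emph{Choosing the trial margins.} Let $M_j=\min\{T,(1+\eta)^j\sqrt{T/L}\}$, and let $n$ be the first index with $M_n=T$. The function $U$ equals $T$ up to $2\min_t\alpha_t$ and then decreases continuously and strictly to $0$. For $j<n$, define $\theta_j$ by $U(\theta_j)=M_j$. Take $\theta_n>0$ smaller than every coefficient and every margin. Finally, let $\Lambda_j=L+\log(\kappa M_j/M_0)$.

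\begin{algorithm}
\caption{Adaptive allocation for a weighted vote}\label{alg}
\begin{algorithmic}[1]
\For{$j=0,\ldots,n$ and, for each $j$, $y=+1,-1$}
\If{$\Test(y,\theta_j,\log\kappa)$ accepts}\Comment{screening}
\State Run $\Test(y,\theta_j,\Lambda_j)$ and \textbf{return} $y$ if it accepts.\Comment{confirmation}
\EndIf
\EndFor
\State Read every vote with thresholds $\pm(L+\log2T)$ and \textbf{return} $f(\widehat\vv)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
For a light vote, $e^{b_t}$ combines a term in $\alpha_t^2$ with a factor $e^{s\alpha_t}$. These are the Gaussian and Chernoff metrics of~\cite{KCV}. Here their scale is set by the trial margin, and the expensive exponential factor is paid essentially only for votes on the winning side.
\end{remark}

\subsection{Lower Bound for Bagging}
Let $V_m=\{\vv:\sum_tv_t=m\}$, and let $\cE_m$ be the mean of $\cE(\vv)$ over $V_m$. The \emph{mismatch on $V_m$} refers to $\vv$ uniform on $V_m$.

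\begin{theorem}[Lower Bound]\label{thm:lower}
Consider bagging. Let $m>0>m-2k$, with $V_m$ and $V_{m-2k}$ nonempty. If an adaptive allocation has mismatch at most $\epsilon=e^{-L}<1$ on each of these two sets, then
\begin{equation}\label{eq:lower}
\cE_m\ge(1-2\epsilon^{1/4})\left[T\log_+\frac{T}{4k+16k^2/L}+\frac{T+m}{2k}\,L\right]-3T .
\end{equation}
The same bound holds with all signs reversed.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The first term is the price of learning almost all the votes. The second is the price of confirming the winning ones. The theorem shows that the two prices add.

\begin{corollary}[Optimal Energy at a Given Margin]\label{cor:margin}
Let $\Psi$ be as in \eqref{eq:psi}, and suppose that $L$, $\gamma T$, and $\Psi/T$ tend to infinity.
\begin{enumerate}
\item For every $\aaa$, some allocation has mismatch at most $\epsilon$ on every $\vv$ and costs at most $(1+o(1))\Psi$ on every $\vv$ of margin at least $\gamma$.
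\item For bagging with $m=\gamma T\le T$ an odd integer, every allocation with mismatch at most $\epsilon$ on every $\vv$ has $\cE_m\ge(1-o(1))\Psi$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Write $m=\gamma T$. For 1), insert $U_\vv\le2/\gamma$ and $F_\vv\le(1+\gamma)/\gamma$ in \eqref{eq:upper}, and let $\eta\to0$ slowly. The term $U_\vv\log T\le2T(\log T)/m$ is $o(\Psi)$. Indeed, it is at most $2T$ if $m\ge\log T$, and otherwise $\Psi\ge T\log(T/\log^2T)$.

For 2), take $k=(m+1)/2$. Then $4k+16k^2/L\le16(m^2/L)(1+L/m)$, and $T\log(1+L/m)\le T\log(1+\Psi/T)=o(\Psi)$. Hence the bracket in \eqref{eq:lower} is at least $(1-o(1))\Psi$.
\end{IEEEproof}

\begin{remark}[Computation Noise]
Both theorems also hold for repeated readings through a binary symmetric channel with crossover probability $p\in(0,\frac12)$, at cost $(1-2p)\log\frac{1-p}{p}$ per reading. The walks then need no clipping, $c_\eta$ depends on $p$, and the proofs are otherwise unchanged. For majority with $L\gg\log T$, Theorem~\ref{thm:upper} gives worst-case cost about $TL/2$. This agrees with the lower bound of~\cite{WGZW}. It is half the value stated in \cite[Thm.~1.3]{GLX}, so that statement does not extend to this range. We use neither result.
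\end{remark}

\section{Average Energy for Independent Votes}\label{sec:avg}

For fair votes, let $\cE^*(\aaa,\epsilon)$ be the infimum of $\E[\cE(\vv)]$ over adaptive allocations with $P_m\le\epsilon$. Only the average mismatch is constrained, so the voter may give up on rare inputs.

\begin{theorem}[Optimal Average Energy]\label{thm:avg}
Let the votes be fair and $T\ge5$ odd. Let $\cE^*$ denote either $\sup_{\aaa}\cE^*(\aaa,\epsilon)$ or the value for bagging.
\begin{enumerate}
\item If $1\le L\le\sqrt T/\log T$, then $\cE^*=T\log L+O(T)$.
\item If $T\to\infty$ and $L\to\infty$ at arbitrary relative rates, then
\begin{equation}\label{eq:main}
\cE^*=(1+o(1))\left(T\log L+\sqrt{\frac{T}{2\pi}}\,L\log T\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:avg}.
\end{IEEEproof}

The first term comes from typical inputs, which for bagging are won by about $\sqrt T$ votes. The second comes from rare close votes. By Proposition~\ref{prop:static}, adaptivity saves bagging a factor of order at least $\min\{L/\log L,\sqrt T/\log T\}$ in energy.

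\begin{corollary}[Doubly Exponential Decay]\label{cor:double}
There is a constant $c$ such that, for large odd $T$ and $c\le\SNR\le\frac15\log T$, the optimal adaptive mismatch probability of bagging with fair votes is $\exp(-\Theta(e^{2\SNR}))$. The upper bound holds for every $\aaa$.
\end{corollary}
\begin{IEEEproof}
The budget is $2T\,\SNR$. Apply part 1) of Theorem~\ref{thm:avg} with $L=e^{2\SNR\pm c'}$ for a large constant $c'$.
\end{IEEEproof}

The same upper bound holds for base classifiers that are better than chance.

\begin{proposition}[Conditionally Independent Votes]\label{prop:cond}
Suppose that, given the true label, the votes are independent and each takes both values with probability at least $q>0$. For every $\aaa$ and $L\ge1$, mismatch at most $e^{-L}$ is achievable with average cost at most $T\log L+O_q(T+L\sqrt T\log T)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:avg}.
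\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We determined how far adaptivity can improve power allocation for a noisy weighted vote, in the worst case over the coefficients. For bagging with fair votes and $L\le\sqrt T/\log T$, the cost per base classifier falls from at least order $L$ to $\log L+O(1)$, and no adaptive allocation does better. The additive constants in our algorithm are large, so we make no claim about ensembles as small as those simulated in~\cite{KCV}. The optimal energy of an individual nonuniform $\aaa$, and the effect of limiting the number of feedback rounds, remain open.

\appendices

\section{Proof of Proposition~\ref{prop:static}}\label{app:static}
The two output densities of channel $t$ have common mass $\rho_t=2Q(r_t/\sigma)$. The output can therefore be simulated from a copy of $v_t$ that is erased with probability $\rho_t$, and we may give the voter these copies. The best guess of a $\pm1$ variable errs with probability at least a quarter of its variance. With the Fourier expansion $f=\sum_Sc_S\prod_{t\in S}v_t$, in which $c_\emptyset=0$, this gives
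\[
4P_m\ge\sum_{S\neq\emptyset}c_S^2\Big(1-\prod_{t\in S}(1-\rho_t)\Big)\ge\sum_{S\neq\emptyset}\frac{c_S^2}{|S|}\sum_{t\in S}\rho_t=\frac1T\sum_t\rho_t .
\]
The last step holds because $c_S$ depends only on $|S|$ and $\sum_Sc_S^2=1$. The claim follows from the convexity of $s\mapsto Q(\sqrt s)$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $\vv$, and generate all $T$ infinite walks in advance. Every test then has an outcome, whether or not it is run. Within one test, the $T$ readings are independent.

\subsection{Readings}
Let $h=2r^2/\sigma^2$. A log-likelihood ratio $\ell$ has law $\mathcal N(hv_t,2h)$. Its clipped value $\xi$ satisfies $\mu:=\E[v_t\xi]\sim h$ as $h\to0$. Given $|\ell|=s$, the variable $v_t\ell$ equals $\pm s$ with probabilities proportional to $e^{\pm s/2}$. Hence
\[
\E\big[e^{-v_t\xi}\,\big|\,|\ell|=s\big]=\frac{\cosh(s/2-\min\{s,1\})}{\cosh(s/2)}\le1 .
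\]
By the maximal inequality for nonnegative supermartingales, the walk reaches distance $b$ on the side $-v_t$ with probability at most $e^{-b}$.

Let $B_t$ be the largest threshold that the algorithm uses for vote $t$ on the side $v_t$. The final position $S_t$ of the walk satisfies $v_tS_t\le B_t+1$. All thresholds are bounded by a constant that does not depend on $h$, so the number $N$ of requests has finite mean. Optional stopping gives $\mu\,\E N=\E\sum_tv_tS_t$. The cost is $h\,\E N$, so for small enough $h$,
\begin{equation}\label{eq:wald}
\cE(\vv)\le\E\sum_tB_t+T+1 .
\end{equation}

\subsection{Tests}
\begin{lemma}\label{lem:test}
If $y\ne f(\vv)$, then $\Test(y,\theta,\Lambda)$ accepts with probability at most $2e^{-\Lambda}$. If $y=f(\vv)$ and $\theta\le\gamma$, it rejects with probability at most $\eta^2(U_\vv/U(\theta))^2$.
\end{lemma}
\begin{IEEEproof}
By symmetry, take $y=+1$. Then $p_t\le e^{-b_t}$ and $q_t\le e^{-a_t}$. Let $\delta_t$ indicate $\widehat v_t\ne v_t$, and put $w_t=u_t/(1-p_t-q_t)\le(1+\eta)u_t$. The estimates of light votes are unbiased, and
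\[
W:=\frac1\theta\sum_{t\text{ light}}\alpha_t(\widetilde v_t-v_t)=-\sum_{t\text{ light}}w_tv_t(\delta_t-\E\delta_t).
\]
By \eqref{eq:thresholds}, $\sum_tw_t^2e^{-a_t}\le2/(\kappa\Lambda)$, and every heavy vote has $e^{-a_t}\le1/(\kappa T^3)$.

Suppose $g(\vv)<0$. Some heavy $-1$ is read as $+1$ with probability at most $e^{-\Lambda}$. If this does not happen, acceptance requires $W\ge1-\eta$. Let $\lambda=(1+3\eta)\Lambda$. For real $x$,
\[
\log\E e^{x(\delta_t-\E\delta_t)}\le(\E\delta_t)(e^x-1-x)\le(\E\delta_t)\tfrac{x^2}{2}e^{\max\{x,0\}} .
\]
We use this with $x=-\lambda w_tv_t$. That value is positive only if $v_t=-1$, and then $\E\delta_t\le e^{-b_t}\le e^{-a_t-\lambda w_t}$. Hence
$\log\E e^{\lambda W}\le\frac{\lambda^2}{2}\sum_tw_t^2e^{-a_t}\le2\Lambda/\kappa$.
Since $(1+3\eta)(1-\eta)\ge1+2/\kappa$, Markov's inequality gives $\Pr(W\ge1-\eta)\le e^{-\Lambda}$.

Suppose $g(\vv)=\gamma\ge\theta$. Some heavy $+1$ is read as $-1$ with probability at most $1/(\kappa T^2)$. If this does not happen, rejection requires $W<-\eta\gamma/\theta$. As $\operatorname{Var}W\le2/\kappa$, this has probability at most $2\eta^3(\theta/\gamma)^2$. Now $\theta U(\theta)$ is nondecreasing, so $\theta/\gamma\le U_\vv/U(\theta)$. Also $1/T\le U_\vv/U(\theta)$. The claim follows from $2\eta^3+\eta^5\le\eta^2$.
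\end{IEEEproof}

A wrong confirmation occurs with probability at most
$\sum_j2e^{-\Lambda_j}=(2\epsilon/\kappa)\sum_jM_0/M_j\le4\epsilon/(\kappa\eta)\le\epsilon/2$.
The last line of Algorithm~\ref{alg} misreads a vote with probability at most $\epsilon/2$. So the mismatch is at most $\epsilon$.

\subsection{Energy}
Let $J$ be the last level that is run. Let $j^*$ be the first level with $M_j\ge U_\vv$, and put $M^*=M_{j^*}\le M_0+(1+\eta)U_\vv$. For $j\ge j^*$ we have $\theta_j\le\gamma$. By Lemma~\ref{lem:test}, the algorithm then passes level $j$ without returning with probability at most $2\eta^2(U_\vv/M_j)^2$. Therefore
\[
\E(M_J-M^*)_+\le\sum_{j^*\le j<n}\eta M_j\cdot2\eta^2(M^*/M_j)^2\le3\eta^2M^*,
\]
and so
\begin{equation}\label{eq:MJ}
\E(M_J-U_\vv)_+\le2M_0+2\eta U_\vv .
\end{equation}

Let $M'$ be the largest $M_j$ at which a confirmation is run for $y=-f(\vv)$, or $0$ if there is none. A wrong screening accepts with probability at most $2/\kappa$, so
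\begin{equation}\label{eq:Mprime}
\E M'\le\frac2\kappa\sum_{j\le j^*}M_j+\E[M_J;J>j^*]\le(4\eta^4+5\eta^2)M^*\le\eta M^* .
\end{equation}

Let $A_j$ be the value of $\sum_ta_t$ at $(\theta_j,\Lambda_j)$. The thresholds increase with $j$ and with $\Lambda$. Moreover, the sum of $u_t(\theta_J)$ over the winning votes is at most $F_\vv+(M_J-U_\vv)_+$. Hence
\begin{equation}\label{eq:B}
\sum_tB_t\le A_J+2M_J\log\kappa+(1+5\eta)\Lambda_n\big(F_\vv+(M_J-U_\vv)_++M'\big)+R .
\end{equation}
Here $R=T(L+\log2T)$ if the last line of the algorithm is reached, and $R=0$ otherwise. That line is reached with probability at most $2\eta^2U_\vv/T$, so $\E R\le2\eta^2U_\vv(L+\log2T)$.

To bound $A_j$, put $z_j=M_j/M_0\ge1$. By $\log(1+x^2)\le2\log(1+x)$ and concavity,
\[
\sum_t\log\big(1+\Lambda_jTu_t(\theta_j)^2\big)\le2T\log\big(1+z_j\sqrt{\Lambda_j/L}\big)\le T\Big(\log4+2\log z_j+\frac{\log(\kappa z_j)}{L}\Big).
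\]
By \eqref{eq:MJ}, $\E z_J\le3\sqrt{1+LU_\vv^2/T}$. Jensen's inequality now yields
\[
\E A_J\le\Big(1+\frac1{2L}\Big)T\log\Big(1+\frac{LU_\vv^2}{T}\Big)+O_\eta(T+U_\vv\log T).
\]

Finally, $\Lambda_n\le(1+\eta)L+\log T+O_\eta(1)$, $M_0\log T=O(T)$, and $LM_0=\sqrt{TL}\le\eta LU_\vv+T/\eta$. By \eqref{eq:MJ} and \eqref{eq:Mprime}, the remaining terms of \eqref{eq:B} therefore have mean at most
$LF_\vv+O(\eta)LU_\vv+O_\eta(T+U_\vv\log T)$.
Inserting these bounds in \eqref{eq:wald} and rescaling $\eta$ proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\omega$ be the full transcript, including the voter's randomness. We use two standard properties.

First, the density of $\omega$ under $\vv$, with respect to a common reference measure, is a positive product $w_\omega(\vv)=\prod_tw_{\omega,t}(v_t)$.

Second, $D(\mathcal N(r,\sigma^2)\,\|\,\mathcal N(-r,\sigma^2))=2r^2/\sigma^2$. By the chain rule, the divergence between the laws of $\omega$ under $\vv$ and $\bar\vv$ is thus the expected cost spent, under $\vv$, on the votes where they differ (cf.~\cite[Lemma~1]{KCG}).

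Draw $\vv$ uniformly from $V_m$ and run the allocation. Then draw $\vv'\in V_m$ with probability proportional to $w_\omega(\vv')$. Given $\omega$, the vectors $\vv$ and $\vv'$ are independent and identically distributed. Let $2d$ be their Hamming distance, and put
\[
d_0=k+4k^2/L,\qquad\mathcal G=\{\widehat f=+1,\ d\le d_0\}.
\]

\begin{lemma}[Reconstruction]\label{lem:recon}
$\Pr(\mathcal G)\ge1-2\epsilon^{1/4}$.
\end{lemma}
\begin{IEEEproof}
Let $Z_i(\omega)$ be the sum of $w_\omega$ over $V_i$. We group pairs of vote vectors by their sum, as in the classical proof that elementary symmetric polynomials are log-concave. The product of the two weights depends only on this sum. A sum with total $2m$ and with $2d$ zero entries arises from $\binom{2d}{d}$ pairs in $V_m\times V_m$, and from $\binom{2d}{d+k}$ pairs in $V_{m+2k}\times V_{m-2k}$. Consequently
\begin{equation}\label{eq:identity}
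\frac{Z_{m+2k}Z_{m-2k}}{Z_m^2}=\E[\rho(d)\mid\omega],\qquad\text{where }\rho(d)=\binom{2d}{d+k}\Big/\binom{2d}{d}\le1 .
\end{equation}
The left side is at most $1$, hence at most its own square root. The density of $\omega$ is $Z_m/|V_m|$. By the Cauchy--Schwarz inequality,
\[
\E[\rho(d);\widehat f=+1]\le\frac1{|V_m|}\int_{\widehat f=+1}\sqrt{Z_{m+2k}Z_{m-2k}}\le\frac{\sqrt{|V_{m+2k}|\cdot\epsilon|V_{m-2k}|}}{|V_m|}\le\sqrt\epsilon .
\]
Here we used the mismatch bound on $V_{m-2k}$ and the log-concavity of binomial coefficients. For $d>d_0$,
\[
\rho(d)=\prod_{i=1}^k\Big(1+\frac{k}{d-k+i}\Big)^{-1}\ge e^{-k^2/(d-k)}\ge\epsilon^{1/4}.
\]
Thus $\Pr(\widehat f=+1,\,d>d_0)\le\epsilon^{1/4}$. Also $\Pr(\widehat f=-1)\le\epsilon$, which proves the lemma.
\end{IEEEproof}

Let $n_\pm=(T\pm m)/2$, and let $e_\pm$ be the mean cost per vote of sign $\pm$. Then $\cE_m=n_+e_++n_-e_-$. Put $\lambda=\log_+(T/(4d_0))$. We bound $e_+$ and $e_-$ with the Donsker--Varadhan inequality
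$D(P\|\bar P)\ge\E_P\phi-\log\E_{\bar P}e^\phi$.

\emph{Winning votes.} Let $I$ be a uniform $k$-subset of the positive positions of $\vv$, and let $\bar\vv$ be $\vv$ with these votes flipped. Let $P$ be the law of $(\vv,I,\omega,\vv')$. Let $\bar P$ be the law obtained when $\omega$ is generated from $\bar\vv$ instead, with $\vv'$ drawn from $\omega$ by the same rule. Then $D(P\|\bar P)=ke_+$. Take
\[
\phi=\mathbf 1_{\mathcal G}(L+\lambda H),\qquad H=|\{t\in I:v'_t=+1\}|.
\]

Under $P$, the conditional mean of $H$ given $(\vv,\omega,\vv')$ is $k(1-d/n_+)$. On $\mathcal G$ this is at least $k(1-2d_0/T)$. Since $2\lambda d_0/T\le1$, we get $\E_P\phi\ge\Pr(\mathcal G)(L+k\lambda)-k$.

Under $\bar P$, the vector $\bar\vv$ is uniform on $V_{m-2k}$, so $\widehat f=+1$ has probability at most $\epsilon$. Given $(\bar\vv,\omega,\vv')$, the set $I$ is a uniform $k$-subset of the more than $T/2$ negative positions of $\bar\vv$. The event $\mathcal G$ can occur only if $\widehat f=+1$ and at most $d_0+k\le2d_0$ of these positions have $v'_t=+1$. In that case the conditional mean of $e^{\lambda H}$ is at most $2^k$. This is trivial if $\lambda=0$. If $\lambda>0$, the fraction of such positions is at most $e^{-\lambda}$, and sampling without replacement gives a smaller exponential moment than sampling with replacement \cite[Thm.~4]{Hoeffding}. So $\E_{\bar P}e^\phi\le1+e^L\epsilon\,2^k\le3^k$, and
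\begin{equation}\label{eq:eplus}
e_+\ge\Pr(\mathcal G)(L/k+\lambda)-3 .
\end{equation}

\emph{Losing votes.} We claim that
\begin{equation}\label{eq:eminus}
e_-\ge\Pr(\mathcal G)\lambda-2 .
\end{equation}
We may assume $\lambda>0$. Then $T>4k>2m$, so $n_->T/4$. Define $P$ and $\bar P$ as before, but now flip one uniform negative position $i$ of $\vv$. Then $D(P\|\bar P)=e_-$. Take $\phi=\lambda\mathbf 1\{d\le d_0,\,v'_i=-1\}$.

Under $P$, this event has probability at least $\Pr(\mathcal G)-d_0/n_-\ge\Pr(\mathcal G)-e^{-\lambda}$. So $\E_P\phi\ge\Pr(\mathcal G)\lambda-1$.

Under $\bar P$, given $(\bar\vv,\omega,\vv')$, the index $i$ is uniform among the more than $T/2$ positive positions of $\bar\vv$. The event requires that at most $d_0+1\le2d_0$ of them have $v'_t=-1$, and that $i$ is one of these. Its probability is thus at most $4d_0/T=e^{-\lambda}$, so $\E_{\bar P}e^\phi\le2$. This proves \eqref{eq:eminus}.

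Multiplying \eqref{eq:eplus} by $n_+$ and \eqref{eq:eminus} by $n_-$, adding, and applying Lemma~\ref{lem:recon} gives \eqref{eq:lower}.

\section{Proofs of Theorem~\ref{thm:avg} and Proposition~\ref{prop:cond}}\label{app:avg}

\subsection{Upper Bound for Conditionally Independent Votes}
Esseen's inequality~\cite{Esseen} states the following. If $X_t$ are independent and $X_t'$ are independent copies, then $\sum_tX_t$ lies in a given interval of length $l$ with probability
$O\big((\sum_t\E\min\{1,(X_t-X_t')^2/l^2\})^{-1/2}\big)$.

For $0<z\le\sqrt T$, let $\theta$ be the largest solution of $U(\theta)=z\sqrt T$. Then $\sum_tu_t(\theta)^2\ge z^2$ by the Cauchy--Schwarz inequality. Condition on the label and take $X_t=\alpha_tv_t$ and $l=2\theta$. The $t$-th summand is at least $q\,u_t(\theta)^2/4$, so
\[
\Pr(U_\vv\ge z\sqrt T)=\Pr(\gamma\le\theta)=O_q(1/z).
\]
Since $U_\vv\le T$, integration gives
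\begin{equation}\label{eq:moments}
\E\log(1+LU_\vv^2/T)\le\log L+O_q(1),\qquad\E U_\vv=O_q(\sqrt T\log2T).
\end{equation}
With \eqref{eq:upper} and $F_\vv\le U_\vv$, this proves Proposition~\ref{prop:cond}. It also proves the upper bound in part 1) of Theorem~\ref{thm:avg}.

\subsection{The Sharp Constant for Fair Votes}
\begin{lemma}\label{lem:small}
For fair votes, every $\aaa$, and $2\le s\le\sqrt T$,
\[
\sum_t\Pr(\gamma\le s\alpha_t)\le\sqrt T\Big(\sqrt{2/\pi}\,s+O(s^{2/3})\Big).
\]
\end{lemma}
\begin{IEEEproof}
We use two known bounds, each applied after conditioning on the other votes.
\begin{enumerate}
\item[(i)] If $h$ coefficients are at least $\tau$, then $\Pr(\gamma\le\theta)\le(1+\theta/\tau)/\sqrt h$. This follows from the Littlewood--Offord bound of Erd\H{o}s~\cite{Erdos}.
\item[(ii)] If a set of coefficients, each at most $\tau$, has Euclidean norm $\nu$, then $\Pr(\gamma\le\theta)\le(\sqrt{2/\pi}\,\theta+2\tau)/\nu$. This follows from the Berry--Esseen theorem, whose constant is below $1$~\cite{Shevtsova}.
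\end{enumerate}
Sort the coefficients in decreasing order. Put $\delta=s^{-2/3}$, $h=\lceil\delta T\rceil\le2\delta T$, and $\tau=\alpha_h$. We split the indices into three groups.

For $t\le h$, apply (i) to the first $t$ coefficients. These terms sum to at most $2(1+s)\sqrt h=O(s^{2/3}\sqrt T)$.

For $t>h$ with $\alpha_t<\delta\tau$, apply (i) to the first $h$ coefficients. These terms sum to at most $T(1+s\delta)/\sqrt h=O(s^{2/3}\sqrt T)$.

The remaining coefficients lie in $[\delta\tau,\tau]$. If $\nu$ is their norm, (ii) bounds each term by $(\sqrt{2/\pi}\,s+2/\delta)\alpha_t/\nu$. The sum of $\alpha_t/\nu$ over this group is at most $\sqrt T$.
\end{IEEEproof}

We have $\E U_\vv=\int_2^\infty2s^{-2}\sum_t\Pr(\gamma\le s\alpha_t)\,ds$. Use Lemma~\ref{lem:small} for $s\le\sqrt T$, and bound the sum by $T$ for larger $s$. This gives
\[
\E U_\vv\le\sqrt{2T/\pi}\,\log T+O(\sqrt T).
\]
Next, $2F_\vv=U_\vv+\sum_tv_t\psi_t(g(\vv))$, where $\psi_t(x)=\operatorname{sign}(x)\min\{1,2\alpha_t/|x|\}$. The function $\psi_t$ is nonincreasing on each open half-line. Hence the average of $v_t\psi_t(g(\vv))$ over $v_t$ is at most $0$ unless $|g(\vv)-\alpha_tv_t|<\alpha_t$. It follows that $\E[v_t\psi_t(g(\vv))]\le\Pr(\gamma\le2\alpha_t)$. Lemma~\ref{lem:small} with $s=2$ now gives
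\[
\E F_\vv\le\sqrt{T/(2\pi)}\,\log T+O(\sqrt T).
\]
Insert this and \eqref{eq:moments} in \eqref{eq:upper}, and let $\eta\to0$ slowly. This proves the upper bound in \eqref{eq:main}, uniformly in $\aaa$.

\subsection{Lower Bound}
Consider bagging and an allocation with $P_m\le\epsilon$. Let $\pi_m=\Pr(\vv\in V_m)$, and let $\epsilon_m$ be the mismatch on $V_m$. Then $\sum_m\pi_m\epsilon_m\le\epsilon$.

\emph{Case $L\le\sqrt T/\log T$.} We may assume $2\epsilon^{1/8}\le1$, since otherwise $L$ is bounded and there is nothing to prove. Outside a set of $m$ of total probability at most $2\sqrt\epsilon$, both $\epsilon_m$ and $\epsilon_{-m}$ are at most $\sqrt\epsilon$. For these $m$, apply Theorem~\ref{thm:lower} with $k=|m|$ and mismatch $\sqrt\epsilon$. Put $x=|m|/\sqrt T$. Since $L\le\sqrt T$, we have $4|m|+32m^2/L\le(T/L)(4x+32x^2)$. Hence
\[
\cE_m\ge(1-2\epsilon^{1/8})T\log L-T\log(1+4x+32x^2)-3T .
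\]
Now $\E x^2=1$ and $\epsilon^{1/8}\log L=O(1)$, so the average cost is at least $T\log L-O(T)$. This proves part 1). It also proves part 2) in this range, where $\sqrt T\,L\log T\le T$.

\emph{Case $L>\sqrt T/\log T$.} The odd $m$ with $|m|\le\sqrt{T\log T}$ have total probability $1-o(1)$. By Stirling's formula, each has $\pi_m\ge T^{-2}$ for large $T$. Thus $\epsilon_m\le e^{-L'}$, where $L'=L-2\log T\sim L$. Apply Theorem~\ref{thm:lower} with $k=(|m|+1)/2$. Since $4k+16k^2/L'=O(\sqrt T\log^2T)$, we obtain, uniformly in these $m$,
\[
\cE_m\ge(1-o(1))\Big(\frac T2\log T+\frac{TL}{|m|+1}\Big).
\]
For odd $|m|\le\sqrt T/\log T$ we have $\pi_m\sim\sqrt{2/(\pi T)}$. Summing over these $m$,
\[
\sum_m\frac{\pi_m}{|m|+1}\sim\frac{\log T}{\sqrt{2\pi T}} .
\]
The average cost is therefore at least $(1-o(1))\big(\frac T2\log T+\sqrt{T/(2\pi)}\,L\log T\big)$. Finally, $T\log L-\frac T2\log T\le L\sqrt T$, which is negligible against the second term. This completes the proof of \eqref{eq:main}.

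\end{document}
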